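# The Regret Frontier of REINFORCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-max REINFORCE with log-barrier regularization is known to have two guarantees: an $\tilde O(N^{5/6})$ regret bound that is uniform over MDPs of a given size, and almost sure convergence of the average regret at rate $\tilde O(N^{-1/6})$. In this paper, we determine how far the two can be improved together. We consider all pre-specified schedules of stable step-sizes, regularization parameters, mini-batch sizes and phase lengths. For every such schedule, the worst-case regret times the regret on *any* fixed non-degenerate MDP is at least $N$, up to logarithmic factors. We then give single-trajectory schedules that attain this bound on all finite MDPs with a positive initial distribution. Hence worst-case regret $N^{q+o(1)}$ and almost sure regret $N^{p+o(1)}$ are jointly attainable if and only if $q\ge 1/2$ and $p+q\ge 1$.

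## 1 Introduction

In this paper, we study the limits of tuning the REINFORCE algorithm (Williams 1992). Zhang, Kim, O'Donoghue and Boyd (2021) analyzed a phased version with soft-max policies and a log-barrier. They proved a high probability regret bound of $\tilde O(N^{5/6})$ after $N$ episodes, and deduced from it an almost sure asymptotic bound of the same order. They suggested that these bounds are not sharp and left their improvement open.

The two guarantees answer different questions. The first covers the hardest MDP for each $N$, while the second describes one MDP as $N\to\infty$. For optimistic algorithms there is no conflict between them. UCB, for example, has worst-case regret $\tilde O(\sqrt N)$ and expected regret $O(\log N)$ on each fixed bandit (Auer, Cesa-Bianchi and Fischer 2002).

For unregularized policy gradient with a *constant* step-size there is a conflict. Baudry et al. (2025) showed that logarithmic regret on two-armed bandits requires a step-size on the scale of the reward gap (see Appendix D for this and other related work). However, REINFORCE has many more parameters. One can increase and decrease the step-size, switch the barrier on and off, enlarge the mini-batch, and restart. It is natural to hope that some combination adapts to the MDP.

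We show that none does. Small regret on a fixed MDP requires steps that quickly make the policy nearly deterministic. When two actions are nearly tied, the same steps let noise pick one of them, after which the gradient is too small to correct the choice. The barrier and the restarts undo both effects at the same rate.

### 1.1 Contribution

Our main result (Theorem 7) is that, for every stable schedule and every MDP $\mathcal M$ in which some state has a unique optimal action, with probability at least $1-\delta$,
$$
(\text{regret on }\mathcal M)\times(\text{worst-case expected regret})\ \ge\ c_{\mathcal M}\,\delta\,\frac{N}{(\log N)^5}.
$$
Thus a schedule with $\tilde O(\sqrt N)$ worst-case regret has $\tilde\Omega(\sqrt N)$ regret on every such MDP, however easy. A schedule with polylogarithmic regret on even one such MDP has nearly linear worst-case regret. To our knowledge, no trade-off of this kind was known for general time-varying schedules.

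We also show that the whole trade-off curve is attained on general MDPs, with one trajectory per update (Theorem 10). In particular, if the exponent $5/6$ of Zhang et al. is to be kept, their almost sure rate $N^{-1/6}$ can be improved to $N^{-5/6+o(1)}$, and no further. Our upper bounds concern the dependence on $N$. Their constants, unlike those of Zhang et al., are not polynomial in the size of the MDP.

## 2 Problem setting and preliminaries

### 2.1 Problem setting

An MDP $\mathcal M$ has $S$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho$ with $\rho_{\min}=\min_s\rho(s)>0$. We write $F(\pi)$ for the expected discounted return, $V^\pi,Q^\pi$ for the value functions, and $F^\star,V^\star,Q^\star$ for their optimal counterparts.

The gaps are $\Delta_{s,a}=V^\star(s)-Q^\star(s,a)$, and $\Delta_{\min}$ is the smallest positive gap ($\infty$ if there is none). We call $\mathcal M$ *non-degenerate* if some state has exactly one optimal action. For $A=2$, this only excludes MDPs in which all policies are optimal.

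Policies are soft-max, *i.e.*, $\pi=\pi_\theta$ with $\pi_{s,a}\propto e^{\theta_{s,a}}$. Let $\mathcal E(\theta)=F^\star-F(\pi_\theta)$, and let $d^\pi(s)=\sum_t\gamma^t\,\mathbf{Prob}(s_t=s)\in[\rho(s),1/(1-\gamma)]$. The performance difference lemma and the policy gradient theorem (see Agarwal et al. 2021) give
$$
\mathcal E(\theta)=\sum_{s,a}d^\pi(s)\pi_{s,a}\Delta_{s,a},\qquad
\frac{\partial F(\pi_\theta)}{\partial\theta_{s,a}}=d^\pi(s)\pi_{s,a}\big(Q^\pi(s,a)-V^\pi(s)\big).\tag{1}
$$
Both $V^\star-V^\pi$ and $Q^\star-Q^\pi$ take values in $[0,\mathcal E(\theta)/\rho_{\min}]$, so
$$
|Q^\pi(s,a)-V^\pi(s)+\Delta_{s,a}|\le\mathcal E(\theta)/\rho_{\min}.\tag{2}
$$

### 2.2 REINFORCE with a general schedule

The regularized objective is $L_\lambda(\theta)=F(\pi_\theta)+\lambda R(\theta)$, where
$$
R(\theta)=\frac1{SA}\sum_{s,a}\log\pi_{s,a},\qquad \frac{\partial R}{\partial\theta_{s,a}}=\frac1S\Big(\frac1A-\pi_{s,a}\Big).
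$$
Fix $\beta\in(0,1)$ and a baseline $b$ with values in $[0,1]$, such as $b=0$. Following Zhang et al., a trajectory of horizon $H$ yields the estimate
$$
g=\sum_{t=0}^{\lfloor\beta H\rfloor}\gamma^t\Big(\sum_{t'=t}^H\gamma^{t'-t}r(s_{t'},a_{t'})-b(s_t)\Big)\nabla_\theta\log\pi_{s_t,a_t}.\tag{3}
$$
A *schedule* consists of step-sizes $\alpha_n\ge0$, regularization parameters $\lambda_n\ge0$, batch sizes $M_n\ge1$, horizons $H_n\ge1$, and a set $\mathcal P$ of iterations that end a phase. The set $\mathcal P$ may be empty. We also fix a post-processing weight $\zeta\in(0,1)$.

> **Algorithm 1: Scheduled REINFORCE.** Set $\theta^0=0$. For $n=0,1,\dots$:
> 1. Sample $M_n$ independent trajectories of horizon $H_n$ from $\pi^n=\pi_{\theta^n}$, and let $g^n$ be the average of their estimates (3).
> 2. Set $\theta^{n+1}=\theta^n+\alpha_n\big(g^n+\lambda_n\nabla R(\theta^n)\big)$.
> 3. If $n\in\mathcal P$, replace $\theta^{n+1}$ by logits of the policy $(1-\zeta)\pi_{\theta^{n+1}}+\zeta/A$.

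The single-trajectory and mini-batch methods of Zhang et al., started from the uniform policy, are of this form with $\zeta=1/2$.

### 2.3 Performance criteria

Each trajectory counts as one episode. Let $n(j)$ be the iteration containing episode $j\ge1$, and define
$$
\mathbf{regret}_{\mathcal M}(N)=\sum_{j=1}^N\mathcal E(\theta^{n(j)}),\qquad
\mathbf{worst}(N)=\sup_{\mathcal M'}\ \mathbf E\,\mathbf{regret}_{\mathcal M'}(N).
$$
Throughout, $S,\gamma,\rho$ are fixed. The supremum is over *two-action* MDPs with these parameters, all run with the same schedule. Taking $\delta=1/N$ in the bound of Zhang et al. gives $\mathbf{worst}(N)=\tilde O(N^{5/6})$ for their schedule.

Their regret also charges for rewards lost to truncation. That charge only strengthens our lower bound, and it adds a constant to our upper bounds.

## 3 Assumptions and REINFORCE gradients

**Assumption 1 (Stable schedule).** The schedule is deterministic, and there is a constant $\bar\alpha\ge1$ such that $\alpha_n\le\bar\alpha$ and $\mu_n:=\alpha_n\lambda_n/S\le1$ for all $n$.

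No monotonicity is required, batch sizes may diverge, and the schedule may be designed for a known $N$. The standard smoothness constant of $L_\lambda$ is $\beta_\lambda=8/(1-\gamma)^3+2\lambda/S$, so Assumption 1 covers the entire classical range $\alpha_n\le2/\beta_{\lambda_n}$.

We use the following known result in the upper bound.

**Proposition 1** (Agarwal et al. 2021, Theorem 5.2). *If $\lambda>0$ and $\|\nabla L_\lambda(\theta)\|_2\le\lambda/(2SA)$, then $\mathcal E(\theta)\le2\lambda/((1-\gamma)\rho_{\min})$.*

We also need some properties of the estimator. All proofs are in the Appendix.

**Lemma 2.** *For all $\theta$, $s$ and $a$, the estimate (3) satisfies:*

*(a) $\|g\|_1\le2/(1-\gamma)^2$ and $\sum_{a'}g_{s,a'}=0$;*

*(b) $\mathbf E\|g_{s,\cdot}\|_1\le4(1-\pi_{s,a})/(1-\gamma)^2$ and $\mathbf Eg_{s,a}^2\le4\pi_{s,a}/(1-\gamma)^4$;*

*(c) $\|\mathbf Eg-\nabla_\theta F(\pi_\theta)\|_2\le4\gamma^{\min\{\beta,1-\beta\}H}/(1-\gamma)^2$.*

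## 4 Main lower bound

In this section Assumption 1 holds, $S\ge3$ and $N\ge8$. The positive constants $c,C$ depend only on $\gamma,\rho,\bar\alpha,\zeta$, and may change from line to line.

### 4.1 Preliminary tools

**Accumulated steps and accumulated noise.** Let $w_n=0$ for $n\in\mathcal P$, and $w_n=e^{-\mu_n}$ otherwise. Starting from $G_0=\Sigma_0=0$, define
$$
G_{n+1}=w_n(G_n+\alpha_n),\qquad
\Sigma_{n+1}=w_n\Big(\Sigma_n+\frac{\alpha_n^2}{M_n}\Big),\qquad
J(N)=\sum_{j=1}^N\frac1{1+G_{n(j)}}.
$$
These quantities depend only on the schedule, and $J(N)\ge1$. The sequence $G_n$ limits how close to deterministic the policy can be.

**Lemma 3.** *In every MDP, $\mathbf E\,[1/(1-\pi^n_{s,a})]\le C(1+G_n)$ for all $s,a,n$.*

**Nearly tied actions.** Let $\eta=1/(200\bar\alpha(\log N)^2)$. For $\varepsilon\in[0,1/2]$, define a two-action MDP $\mathcal M_\varepsilon$ as follows.

- In state 1, both actions have reward $b(1)$. Action 1 leads to state 2 with probability $1/2+\varepsilon$, and action 2 does so with probability $1/2$. Otherwise the next state is 3.
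- In every other state, both actions lead to state 3. The reward is $\eta$ in state 2 and zero in states $3,\dots,S$.

The sub-optimality of a policy in $\mathcal M_\varepsilon$ is
$$
\mathcal E(\theta)=\Gamma\,\pi_{1,2},\qquad\Gamma=\rho(1)\gamma\eta\varepsilon.\tag{4}
$$
The next lemma is the key estimate. When the actions are exactly tied, noise alone makes the policy nearly deterministic, to a degree measured by $\Sigma_n$. The estimate must hold at each iteration, and not only on average, because a schedule can concentrate its informative updates at a few chosen times.

**Lemma 4.** *In $\mathcal M_0$, we have $\mathbf E\,[\pi^n_{1,1}\pi^n_{1,2}]\le C(\log N)^5/(1+\Sigma_n)$ for all $n\le N$.*

**From steps to noise.** Since $G_n$ and $\Sigma_n$ are discounted by the same factors, a schedule with small $J(N)$ must accumulate noise quickly.

**Lemma 5.** *We have $\sum_{n<n(N)}\alpha_n/(1+\Sigma_n)\le(1+2\bar\alpha)J(N)$.*

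### 4.2 Regret analysis

**The hard instance.** In $\mathcal M_\varepsilon$, the expected push toward the better action in iteration $n$ is proportional to $\Gamma\alpha_n\pi^n_{1,1}\pi^n_{1,2}$. By Lemmas 4 and 5, these terms have expected sum $\tilde O(\Gamma J(N))$ when evaluated along the run on $\mathcal M_0$. A monotone coupling of the two runs then shows that a gap slightly below $1/J(N)$ is not learned at any time up to $N$.

**Proposition 6.** *There is $\varepsilon\in(0,1/2]$, with $\Gamma=c/(J(N)(\log N)^5)$, such that $\mathbf E\,\pi^{n(j)}_{1,2}\ge1/4$ in $\mathcal M_\varepsilon$ for every $j\le N$. Consequently,*
$$
\mathbf{worst}(N)\ge\frac{cN}{4J(N)(\log N)^5}.
$$

**Overall lower bound.** Lemma 3 implies that the regret on any non-degenerate MDP is at least of order $J(N)$. Eliminating $J(N)$ gives our main result.

**Theorem 7 (Regret trade-off for REINFORCE).** *Let $\mathcal M$ be non-degenerate, with any number of actions. There is $c_{\mathcal M}>0$, depending only on $\mathcal M,\bar\alpha,\zeta$, with the following property. For every schedule satisfying Assumption 1, every $N\ge8$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
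$$
\mathbf{regret}_{\mathcal M}(N)\cdot\mathbf{worst}(N)\ge\frac{c_{\mathcal M}\,\delta N}{(\log N)^5}.\tag{5}
$$
*In addition, if $\mathbf{worst}(N)=\tilde O(N^q)$, then almost surely $\mathbf{regret}_{\mathcal M}(N)\ge N^{1-q}/(\log N)^{O(1)}$ for all sufficiently large $N$.*

## 5 Attaining the lower bound

We now construct matching schedules. Fix $p\in(0,1/2]$ and a sequence $\omega_l\ge1$. Phase $l\ge0$ consists of $T_l=2^l$ single-trajectory updates and ends with post-processing. With $K_l=\lceil T_l^{2p}\rceil$, episode $k=0,\dots,T_l-1$ of the phase uses
$$
\alpha^{l,k}=\frac1{\sqrt{\omega_l^2+\min\{k,K_l\}}},\qquad
\lambda^{l,k}=\begin{cases}\omega_l\,\alpha^{l,k},&k<K_l,\\0,&k\ge K_l.\end{cases}\tag{6}
$$
The horizon, of order $l+1$, is chosen so that the bound in Lemma 2(c) is at most $T_l^{-2}$. This schedule satisfies Assumption 1 with $\bar\alpha=1$. In this section, constants depend only on $S,A,\gamma,\rho,\zeta$ unless stated otherwise.

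**Single phase analysis.** A phase first anneals the barrier and then removes it. For the first stage we use the potential
$$
\Phi_\lambda(\theta)=\frac{\mathcal E(\theta)}\lambda-\frac1{SA}\sum_{s,a}\log x_{s,a},\qquad
x_{s,a}=\pi_{s,a}\Big(1+\frac{\Delta_{s,a}}\lambda\Big).
$$
It satisfies $\nabla\Phi_\lambda=-\nabla L_\lambda/\lambda$, and it is well behaved uniformly in $\lambda$.

**Lemma 8.** *Let $0<\lambda'\le\lambda\le1$.*

*(a) If $\|\nabla\Phi_\lambda(\theta)\|_2\le1/(2SA)$, then $\Phi_\lambda(\theta)\le C$.*

*(b) For each $u$ there is $C_u$ such that $\Phi_\lambda(\theta)\le u$ implies $1/C_u\le x_{s,a}\le C_u$ for all $s,a$. It also implies that every $\theta'$ with $\|\theta'-\theta\|_2\le1$ satisfies*
$$
\mathcal E(\theta')\le C_u\lambda,\quad
\|\nabla\Phi_\lambda(\theta')\|_2+\|\nabla^2\Phi_\lambda(\theta')\|_2\le C_u,\quad
|\Phi_{\lambda'}(\theta')-\Phi_\lambda(\theta')|\le C_u\Big(\frac\lambda{\lambda'}-1\Big).
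$$

When $p<1/2$, the squared step-sizes in the second stage sum to a positive power of $T_l$. The policy may then move freely among nearly tied actions. We show that it nevertheless stays nearly optimal, and that it keeps suppressing the clearly inferior actions.

**Theorem 9.** *There are $c,C>0$ such that the following holds. Consider a phase with $T=T_l$, $\omega=\omega_l$ and $C\le\omega\le T^p$. Conditionally on the past, with probability at least $1-CTe^{-c\omega}$, the regret of the phase is at most*
$$
CT^p(\omega+\log T)+C\omega T^{1-p}\,\mathbf 1\{\Delta_{\min}\le C\omega T^{-p}\}.
$$

**Overall regret bound.** Summing over phases gives the following result, in which $C$ may also depend on $p$ and $\iota$.

**Theorem 10 (Matching schedules).** *Use the schedule (6) on any MDP $\mathcal M$.*

*(a) If $\omega_l=(l+1)^2$, then $\mathbf E\,\mathbf{regret}_{\mathcal M}(N)\le CN^{1-p}(\log N)^2$ for all $N\ge2$. In addition, $\mathbf{regret}_{\mathcal M}(N)=O(N^p(\log N)^2)$ almost surely.*

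*(b) If $\omega_l=2^{\iota l}$ with $0<\iota<p$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathbf{regret}_{\mathcal M}(N)\le CN^{1-p+\iota}+C(\log(2/\delta))^{1/\iota}\quad\text{for all }N.
$$
*In addition, $\mathbf{regret}_{\mathcal M}(N)=O(N^{p+\iota})$ almost surely.*

For example, part (b) with $p=1/6+\iota$ retains an anytime high probability bound of order $N^{5/6}$. The average regret then converges almost surely at rate $N^{-5/6+2\iota}$.

Call $(p,q)\in(0,1]^2$ *attainable* if a single schedule satisfying Assumption 1 has both of the following properties for every $A$. The expected regret is at most $N^{q+o(1)}$ uniformly over MDPs with $A$ actions, and on each such MDP the regret is almost surely at most $N^{p+o(1)}$.

**Corollary 11 (The frontier).** *For $S\ge3$, the pair $(p,q)$ is attainable if and only if $q\ge1/2$ and $p+q\ge1$.*

The lower bound allows arbitrary batch sizes, while (6) uses single trajectories. Hence, with stable step-sizes, even diverging mini-batches do not improve the frontier.

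## 6 Conclusion and open problems

We have determined which pairs of worst-case and almost sure regret exponents log-barrier REINFORCE can attain with a stable, pre-specified schedule. Several questions remain.

Firstly, our proof of Theorem 10 gives constants that are exponential in the problem size. We do not know whether the whole frontier is attainable with polynomial constants. Secondly, the lower bound does not cover data-dependent schedules or baselines, unbounded step-sizes, or entropy regularization. It would be useful to know which of these avoid the trade-off. Finally, our hard instance has two actions. This suffices for schedules that do not depend on $A$, including that of Zhang et al. A schedule that is only required to work for one value $A>2$ would need a different instance.

## References

- Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22.
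- Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Baudry, D.; Johnson, E.; Vary, S.; Pike-Burke, C.; and Rebeschini, P. 2025. Does stochastic gradient really succeed for bandits? *NeurIPS*.
- Cesani, L.; Papini, M.; and Restelli, M. 2026. How log-barrier helps exploration in policy optimization. arXiv:2603.15001.
- Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.
- Lattimore, T. 2026a. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.
- Lattimore, T. 2026b. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.
- Li, G.; Wei, Y.; Chi, Y.; and Chen, Y. 2021. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.
- Mei, J.; Xiao, C.; Szepesvári, C.; and Schuurmans, D. 2020. On the global convergence rates of softmax policy gradient methods. *ICML*.
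- Revuz, D.; and Yor, M. 1999. *Continuous Martingales and Brownian Motion*. Springer.
- Simchi-Levi, D.; Zheng, Z.; and Zhu, F. 2023. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.
- Williams, R. J. 1992. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.
- Yuan, R.; Gower, R.; and Lazaric, A. 2022. A general sample complexity analysis of vanilla policy gradient. *AISTATS*.
- Zhang, J.; Kim, J.; O'Donoghue, B.; and Boyd, S. 2021. Sample efficient reinforcement learning with REINFORCE. *AAAI*.

# Appendix

We write $\mathbf E_n$ for the expectation conditional on the history before iteration $n$.

## A Proofs for REINFORCE gradients

### A.1 Proof of Lemma 2

The bracket in (3) has absolute value at most $1/(1-\gamma)$. The vector $\nabla\log\pi_{s_t,a_t}$ is supported on state $s_t$, where its entries are $\mathbf 1\{a_t=a'\}-\pi_{s_t,a'}$. These entries sum to zero and have $\ell_1$ norm at most 2, which proves (a).

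Given $s_t=s$, the expected $\ell_1$ norm is $2\sum_{a'}\pi_{s,a'}(1-\pi_{s,a'})\le4(1-\pi_{s,a})$, and the expected absolute value of entry $a$ is at most $2\pi_{s,a}$. Summing over $t$ gives the first bound in (b), as well as $\mathbf E|g_{s,a}|\le2\pi_{s,a}/(1-\gamma)^2$. Together with (a), the latter gives the second bound.

Part (c) is the truncation bound proved in Appendix A of Zhang et al. (2021). ∎

## B Proofs for the lower bound

### B.1 Proof of Lemma 3

Fix $s,a$. Let $y_n=1-\pi^n_{s,a}$, and consider the odds
$$
O_n=\frac{\pi^n_{s,a}}{y_n}=\Big(\sum_{a'\ne a}e^{\theta^n_{s,a'}-\theta^n_{s,a}}\Big)^{-1}.
$$
If $n\notin\mathcal P$, each difference $\theta_{s,a}-\theta_{s,a'}$ with $a'\neq a$ changes by
$$
\alpha_n(g^n_{s,a}-g^n_{s,a'})-\mu_n(\pi^n_{s,a}-\pi^n_{s,a'})\le-\mu_n+X,\qquad X=\alpha_n\|g^n_{s,\cdot}\|_1+2\mu_ny_n.
$$
By Lemma 2, $0\le X\le C$ and $\mathbf E_nX\le C(\alpha_n+\mu_n)y_n$. Hence $\mathbf E_ne^X\le1+C_1(\alpha_n+\mu_n)y_n$ for a constant $C_1$, which we take to be at least $2/\zeta$. Since $O_ny_n\le1$,
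$$
\mathbf E_nO_{n+1}\le e^{-\mu_n}\big(O_n+C_1\alpha_n+C_1\mu_n\big).
$$
At $n=0$ and after each post-processing step, we have $O_n\le2/\zeta\le C_1$. Using $e^{-\mu}(1+\mu)\le1$, induction gives $\mathbf EO_n\le C_1(1+G_n)$. Finally, $1/y_n=1+O_n$. ∎

### B.2 The dynamics on $\mathcal M_\varepsilon$

Let $\sigma(z)=1/(1+e^{-z})$ and $v(z)=\sigma(z)\sigma(-z)=1/(2+2\cosh z)$. Put $Z_n=\theta^n_{1,1}-\theta^n_{1,2}$, so that $\pi^n_{1,1}=\sigma(Z_n)$.

State 1 can be visited only at time 0. The bracket in (3) then equals $\gamma\eta$ if the next state is 2, and zero otherwise. Before post-processing, the update is therefore
$$
Z_{n+1}=Z_n-\mu_n\tanh(Z_n/2)+\frac{t_n}{M_n}\sum_{i=1}^{M_n}\xi_i,\qquad t_n=2\gamma\eta\alpha_n.\tag{7}
$$
Given $Z_n=z$, the $\xi_i$ are independent, with
$$
\xi_i=\begin{cases}\sigma(-z)&\text{with probability }\rho(1)(\tfrac12+\varepsilon)\sigma(z),\\-\sigma(z)&\text{with probability }\tfrac12\rho(1)\sigma(-z),\\0&\text{otherwise.}\end{cases}\tag{8}
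$$
Thus $\mathbf E_n\xi_i=\rho(1)\varepsilon v(z)$. When $\varepsilon=0$, we also have $\mathbf E_n\xi_i^2=\rho(1)v(z)/2$.

Post-processing sends $z$ to the point $z'$ with $\sigma(z')=(1-\zeta)\sigma(z)+\zeta/2$. This map is odd. Its derivative $(1-\zeta)v(z)/v(z')$ lies in $[0,1]$, because $|z'|\le|z|$.

### B.3 Proof of Lemma 4

Let $\Lambda=\log N\ge2$, so that $t_n\le1/(100\Lambda^2)$. We bound the Laplace transform of $h(Z_n)$, where
$$
h(z)=2\cosh z+z^2+100.
$$

**Properties of $h$.** Using $1/v(z)\ge4+z^2$, we have
$$
vh''=1,\qquad|h'|\le h,\qquad|v'|\le v,\qquad|vh'|\le2,\qquad vh\le27.\tag{9}
$$
Moreover,
$$
v(z)h'(z)^2=2(\cosh z-1)+4z\tanh(z/2)+4z^2v(z)\le2\cosh z+z^2+6=h(z)-94.\tag{10}
$$

Fix $n\notin\mathcal P$, drop the index $n$ from $\mu_n,t_n,M_n$, and condition on $Z_n=z$. By symmetry we may assume $z\ge0$. Let
$$
y=z-\mu\tanh(z/2)=z-\mu+2\mu\sigma(-z),
$$
so that $\max\{0,z-\mu\}\le y\le z$. Since $e^{2\mu\sigma(-z)}\le1+4e^{-z}$, we have $1/v(y)\le e^y+3\le e^{-\mu}/v(z)+7$. Together with $v(z)\le v(y)$ and $7e\le20$, this gives
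$$
v(z)\le e^{-\mu}\big(v(y)+20v(y)^2\big).
$$
By (9), $\log v$ and $\log h$ are 1-Lipschitz. Hence, for $|x-y|\le t$, (9) and (10) yield
$$
\begin{aligned}
v(z)h'(x)^2&\le e^{2t-\mu}\big(v(x)h'(x)^2+80\big)\le e^{3t-\mu}h(y),\\
v(z)h''(x)&=v(z)/v(x)\ge e^{-t-\mu}.
\end{aligned}\tag{11}
$$

**One step of the Laplace transform.** Set
$$
\kappa=\frac1{10\Lambda},\qquad\nu=1-\frac1\Lambda,\qquad\tau'=e^{\kappa-\mu}\,\frac{\rho(1)t^2}{4M}\le\kappa,\qquad\tau=\frac{\tau'}{1-\tau'}.
$$
We claim that for all $u\in(0,1]$,
$$
\mathbf E_ne^{-uh(Z_{n+1})}\le(1+u\tau)^{-\nu}\exp\Big(-\frac{ue^{-\mu}}{1+u\tau}\,h(z)\Big)+N^{-3}.\tag{12}
$$
Let $\phi=e^{-uh}$. The variable $Z_{n+1}-y$ has absolute value at most $t$, mean zero, and variance $\rho(1)t^2v(z)/(2M)$. If $uh(y)>4\Lambda$, then $uh(Z_{n+1})\ge3\Lambda$, and (12) holds.

Suppose instead that $uh(y)\le4\Lambda$. For $|x-y|\le t$ we then have $|uh(x)-uh(y)|\le8t\Lambda$. Since $\phi''=(u^2h'^2-uh'')\phi$ and $3t+8t\Lambda\le\kappa$, (11) implies
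$$
v(z)\phi''(x)\le e^{-\mu}\phi(y)\big(e^\kappa u^2h(y)-e^{-\kappa}u\big).
$$
Taylor's theorem at $y$ now gives
$$
\mathbf E_n\phi(Z_{n+1})\le\phi(y)\big(1+\tau'u^2h(y)-e^{-2\kappa}\tau'u\big)\le\exp\big(-u(1-u\tau')h(y)-e^{-2\kappa}\tau'u\big).
$$
The claim follows from the three inequalities
$$
1-u\tau'\ge\frac1{1+u\tau},\qquad h(y)\ge e^{-\mu}h(z),\qquad e^{-2\kappa}\tau'u\ge(1-3\kappa)\tau u\ge\nu\log(1+u\tau).
$$

**Iteration.** The number $\tau=\tau_n$ depends on neither $z$ nor $u$. Let $m_0=0$. Let $m_{n+1}=0$ for $n\in\mathcal P$, and $m_{n+1}=e^{-\mu_n}m_n+\tau_n$ otherwise. Then
$$
\mathbf Ee^{-uh(Z_n)}\le(1+um_n)^{-\nu}+nN^{-3}\qquad\text{for all }u\in(0,1].
$$
Indeed, this is trivial when $m_n=0$. The inductive step follows from (12) and the identity
$$
(1+u\tau)\Big(1+\frac{ue^{-\mu}m}{1+u\tau}\Big)=1+u(e^{-\mu}m+\tau).
$$

Put $\eta_0=\rho(1)\gamma^2\eta^2\le1$. Since $\tau_n\ge\eta_0e^{-\mu_n}\alpha_n^2/M_n$, we have $m_n\ge\eta_0\Sigma_n$. Hence $1+um_n\ge u\eta_0(1+\Sigma_n)$. Also, $v\le27/h\le54\int_0^1e^{-uh}\,du$. For $n\le N$, it follows that
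$$
\mathbf Ev(Z_n)\le54\Lambda\big(\eta_0(1+\Sigma_n)\big)^{-\nu}+54N^{-2}.
$$
Finally, $1+\Sigma_n\le2\bar\alpha^2N$, so $(1+\Sigma_n)^{1/\Lambda}\le C$ and $N^{-2}\le C/(1+\Sigma_n)$. As $\eta_0^{-\nu}\le C\Lambda^4$, the proof is complete. ∎

### B.4 Proof of Lemma 5

Let $U_0=0$ and $U_{n+1}=w_n(U_n+M_n)$. The numbers $G_n,\Sigma_n,U_n$ are sums of $\alpha_k$, $\alpha_k^2/M_k$ and $M_k$ with the same non-negative weights. By Cauchy–Schwarz, $(1+G_n)^2\le(1+\Sigma_n)(1+U_n)$. Therefore
$$
\frac{\alpha_n}{1+\Sigma_n}\le\frac{\bar\alpha M_n}{1+G_n}+\frac{\alpha_nU_n}{(1+G_n)^2}.\tag{13}
$$
Let $\psi_n=U_n/(1+G_n)$. Since $w_n\le1$,
$$
\psi_{n+1}\le\frac{U_n+M_n}{1+G_n+\alpha_n}\le\psi_n-\frac{\alpha_nU_n}{(1+\bar\alpha)(1+G_n)^2}+\frac{M_n}{1+G_n}.
$$
Sum this over $n<n(N)$, using $\psi_0=0$, $\psi_n\ge0$ and $\sum_{n<n(N)}M_n/(1+G_n)\le J(N)$. We find that the last terms in (13) sum to at most $(1+\bar\alpha)J(N)$. The first terms on the right of (13) sum to at most $\bar\alpha J(N)$. ∎

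### B.5 Proof of Proposition 6

**A monotone coupling.** Let $Z^\varepsilon_n$ and $Z^0_n$ be the runs on $\mathcal M_\varepsilon$ and $\mathcal M_0$, and let $D_n=Z_n^\varepsilon-Z_n^0$. Generate corresponding variables $\xi_i^\varepsilon,\xi_i^0$ from one uniform variable on $[0,1]$. In each run, assign the positive outcome in (8) to an initial interval and the negative outcome to a terminal interval.

Suppose that $D_n\ge0$. A positive outcome in $\mathcal M_0$ then forces a positive outcome in $\mathcal M_\varepsilon$. Likewise, a negative outcome in $\mathcal M_\varepsilon$ forces a negative outcome in $\mathcal M_0$. The three outcome functions $\sigma(-z)\ge0\ge-\sigma(z)$ are $1/4$-Lipschitz, so $\xi_i^\varepsilon-\xi_i^0\ge-D_n/4$.

By (7), the new difference is at least $(1-\mu_n/2-t_n/4)D_n\ge0$. Post-processing preserves its sign and does not increase it. Since $D_0=0$, we conclude that $D_n\ge0$ for all $n$.

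**The distance between the runs.** Because $\tanh$ is increasing, (4), (7) and (8) give
$$
\mathbf E_nD_{n+1}\le D_n+2\Gamma\alpha_nv(Z^\varepsilon_n).
$$
Let $\bar D_n=\min\{D_n,1\}$. If $D_n<1$, then $v(Z_n^\varepsilon)\le e\,v(Z_n^0)$. If $D_n\ge1$, then $\bar D_{n+1}\le\bar D_n$. In both cases,
$$
\mathbf E_n\bar D_{n+1}\le\bar D_n+2e\Gamma\alpha_nv(Z_n^0).
$$
By Lemmas 4 and 5, $\mathbf E\bar D_n\le C\Gamma J(N)(\log N)^5$ for all $n\le n(N)$.

Take $\Gamma=c/(J(N)(\log N)^5)$. For small enough $c$, the last bound is at most $1/4$, and $\varepsilon=\Gamma/(\rho(1)\gamma\eta)\le1/2$. The law of $Z_n^0$ is symmetric, so
$$
\mathbf E\sigma(-Z_n^\varepsilon)\ge\mathbf E\sigma(-Z_n^0)-\mathbf E\bar D_n\ge\tfrac12-\tfrac14 .
$$
By (4), the expected regret on $\mathcal M_\varepsilon$ is at least $N\Gamma/4$. ∎

### B.6 Proof of Theorem 7

Let $a$ be the unique optimal action in some state $s$. Put $y_j=1-\pi^{n(j)}_{s,a}$ and $u_j=1/(1+G_{n(j)})$. By (1), $\mathbf{regret}_{\mathcal M}(N)\ge\rho_{\min}\Delta_{\min}\sum_{j\le N}y_j$. Cauchy–Schwarz and Lemma 3 give
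$$
J(N)^2\le\Big(\sum_{j\le N}y_j\Big)\Big(\sum_{j\le N}\frac{u_j^2}{y_j}\Big),\qquad\mathbf E\sum_{j\le N}\frac{u_j^2}{y_j}\le CJ(N).
$$
By Markov's inequality, $\sum_{j\le N}y_j\ge\delta J(N)/C$ with probability at least $1-\delta$. Multiplying by the bound in Proposition 6 proves (5).

For the almost sure statement, apply (5) with $N=2^l$ and $\delta=l^{-2}$, and use the Borel–Cantelli lemma. Regret is non-decreasing in $N$, so the bound extends from powers of two to all large $N$. ∎

## C Proofs for the matching schedules

### C.1 Proof of Lemma 8

(a) The hypothesis says that $\|\nabla L_\lambda\|_2\le\lambda/(2SA)$, so $\mathcal E\le C\lambda$ by Proposition 1. Substituting (1) into $\partial L_\lambda/\partial\theta_{s,a}\le\lambda/(2SA)$ and using (2), we obtain
$$
\frac\lambda{2SA}\le\pi_{s,a}\Big(\frac{\Delta_{s,a}+\mathcal E/\rho_{\min}}{1-\gamma}+\frac\lambda S\Big)\le C\lambda x_{s,a}.
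$$
Thus $x_{s,a}\ge c$ for all $s,a$, and $\Phi_\lambda\le C$.

(b) By (1), $\rho_{\min}(\sum x_{s,a}-S)\le\mathcal E/\lambda\le\sum x_{s,a}/(1-\gamma)$. Hence
$$
\Phi_\lambda\ge-1+\sum_{s,a}\Big(\rho_{\min}x_{s,a}-\frac{\log x_{s,a}}{SA}\Big).
$$
Each summand is bounded below, and tends to infinity as $x_{s,a}\to0$ or $x_{s,a}\to\infty$. This gives the bounds on $x_{s,a}$, and then $\mathcal E(\theta)\le C_u\lambda$.

Let $P_\pi$ be the state transition matrix of $\pi$. The vector $d^\pi=(I-\gamma P_\pi^T)^{-1}\rho$ has uniformly bounded first and second derivatives in $\theta$, and its entries are at least $\rho_{\min}$. The function $\log\pi_{s,a}$ also has uniformly bounded first and second derivatives. The same therefore holds for $\log(d^\pi(s)\pi_{s,a})$.

It follows from (1) that, for all $\theta$ and $\theta'$,
$$
\|\nabla\mathcal E(\theta)\|_2+\|\nabla^2\mathcal E(\theta)\|_2\le C\mathcal E(\theta),\qquad\mathcal E(\theta')\le e^{C\|\theta'-\theta\|_2}\mathcal E(\theta).
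$$
This proves the first two bounds at $\theta'$. For the third, replacing $\lambda$ by $\lambda'$ multiplies $\mathcal E/\lambda$ by $\lambda/\lambda'$, and changes each $\log x_{s,a}$ by at most $\log(\lambda/\lambda')\le\lambda/\lambda'-1$. ∎

### C.2 Proof of Theorem 9

We drop the phase index and write $\theta^0,\dots,\theta^T$ for the iterates of the phase, before its final post-processing. For $k\le K$, put $\alpha_k=(\omega^2+k)^{-1/2}$ and $\epsilon_k=\omega\alpha_k$. Since $\omega\le T^p$,
$$
\tfrac12T^{-p}\le\alpha_k\le1/\omega,\qquad\epsilon_0=1,\qquad\epsilon_K\le\omega T^{-p},\qquad1\le\epsilon_k/\epsilon_{k+1}\le1+\alpha_k^2.
$$
We take $\omega$ larger than a sufficiently large constant. The proof has three parts.

**The annealing stage.** Let $X_k=\Phi_{\epsilon_k}(\theta^k)$. The phase starts with $\pi_{s,a}\ge\zeta/A$, so $X_0\le1/(1-\gamma)+\log(A/\zeta)$. Choose $u$ at least as large as this bound and the constant in Lemma 8(a).

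For $k<K$, the parameter increment has norm at most $C\alpha_k\le1$. Its conditional mean is $-\alpha_k\epsilon_k\nabla\Phi_{\epsilon_k}(\theta^k)$, up to an error of norm at most $\alpha_kT^{-2}\le2\alpha_k^2$. Whenever $X_k\le u+2$, Taylor's theorem and Lemma 8(b) therefore give
$$
|X_{k+1}-X_k|\le C\alpha_k\le1,\qquad
\mathbf E_k[X_{k+1}-X_k]\le-\omega\alpha_k^2\|\nabla\Phi_{\epsilon_k}(\theta^k)\|_2^2+C\alpha_k^2 .
$$
If also $X_k>u$, then by Lemma 8(a) this drift is at most $-c\omega\alpha_k^2$. By Hoeffding's lemma, there is a constant $c_1>0$ such that
$$
\mathbf E_k\,e^{c_1\omega(X_{k+1}-X_k)}\le1\qquad\text{whenever }X_k\in(u,u+2].
$$

To exceed $u+2$, the process must be in $(u,u+1]$ at some time $m$ and then leave $(u,u+2]$ through its upper end. For each fixed $m$, optional stopping bounds the probability of this by $e^{-c_1\omega}$. So with probability at least $1-Te^{-c_1\omega}$, we have $X_k\le u+2$ for all $k\le K$.

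On this event, Lemma 8(b) bounds the regret of the stage by $C\sum_{k<K}\epsilon_k\le C\omega T^p$. Writing $\epsilon=\epsilon_K$, it also gives a constant $C_0$ with
$$
1/C_0\le\pi^K_{s,a}(1+\Delta_{s,a}/\epsilon)\le C_0\qquad\text{for all }s,a.\tag{14}
$$
If $K=T$, we are done. Otherwise, condition on any history satisfying (14).

**Stability without the barrier.** The remaining updates are $\theta^{k+1}=\theta^k+\alpha g^k$, with $\alpha=\epsilon/\omega$. By Lemma 2(a), they preserve the sum of the logits in each state. After adding a constant to the logits of each state, we may assume that $\theta^K_{s,a}=\log\pi^K_{s,a}$.

Let $B\ge2$ be a constant, to be chosen below. There are at most $SA$ gaps, so for some $\chi\in\{\epsilon,B\epsilon,\dots,B^{SA}\epsilon\}$ no gap lies in $(\chi,B\chi]$. Call a pair $(s,a)$ *good* if $\Delta_{s,a}\le\chi$, and *bad* if $\Delta_{s,a}>B\chi$. Every state has a good action. Call an episode $k\ge K$ *safe* if $\theta^k_{s,a}\le\theta^K_{s,a}+1$ for all bad pairs.

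By (14), good logits start at or above $\log(\epsilon/(2C_0\chi))$, and a bad logit starts at or below $\log(C_0\epsilon/\Delta_{s,a})$. In a safe episode, the average of the good logits of a state has fallen by at most $A$. Consequently,
$$
\sum_{a}e^{\theta^k_{s,a}}\ge\frac{e^{-A}\epsilon}{2C_0\chi}\qquad\text{for all }s.\tag{15}
$$
Thus $\pi^k_{s,a}\Delta_{s,a}\le2e^{A+1}C_0^2\chi$ for bad pairs, while $\pi^k_{s,a}\Delta_{s,a}\le\chi$ for good pairs. By (1), $\mathcal E(\theta^k)\le C_1\chi$, where $C_1$ does not depend on $B$. We now fix $B=\max\{2,2C_1/\rho_{\min}\}$.

By (2), in a safe episode every bad pair has $Q^{\pi^k}(s,a)-V^{\pi^k}(s)\le-\Delta_{s,a}/2$. Hence
$$
\mathbf E_kg^k_{s,a}\le-\tfrac12\rho_{\min}\pi^k_{s,a}\Delta_{s,a}+T^{-2}.
$$
Let $\vartheta=c_2\omega$ with $c_2=(1-\gamma)^4\rho_{\min}/16$. Then $\vartheta\alpha=c_2\epsilon\le c_2\min\{1,\Delta_{s,a}\}$. Lemma 2 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
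$$
\mathbf E_k\,e^{\vartheta\alpha g^k_{s,a}}\le\exp\big(-\tfrac14\vartheta\alpha\rho_{\min}\pi^k_{s,a}\Delta_{s,a}+T^{-2}\big).
$$
For each bad pair, define
$$
Y^k_{s,a}=\theta^k_{s,a}-\theta^K_{s,a}+\frac{\alpha\rho_{\min}}4\sum_{j=K}^{k-1}\pi^j_{s,a}\Delta_{s,a}.
$$
The process $\exp(\vartheta Y^k_{s,a}-(k-K)T^{-2})$, stopped at the first unsafe episode, is a non-negative supermartingale starting at 1. By the maximal inequality, with probability at least $1-SAe^{1-\vartheta}$, none of the stopped processes $Y_{s,a}$ exceeds 1.

In an unsafe episode, some $Y^k_{s,a}$ would exceed 1. So on this event all episodes are safe, and $Y^k_{s,a}\le1$ throughout.

**The regret of the second stage.** Fix a bad pair, and let $k\geq K$ be the last episode of the phase with $\pi^k_{s,a}\ge1/T$. By (15) and $\chi\le B^{SA}\epsilon$, we have $\theta^k_{s,a}\ge-\log T-C$. Since $\theta^K_{s,a}\le0$ and $Y^k_{s,a}\le1$,
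$$
\sum_{j=K}^{k-1}\pi^j_{s,a}\Delta_{s,a}\le\frac{C(1+\log T)}\alpha\le CT^p(1+\log T).
$$
The episodes from $k$ onward add at most $2\Delta_{s,a}\le2/(1-\gamma)$ to this sum. If no such $k$ exists, the whole sum is at most $1/(1-\gamma)$.

By (1), the bad pairs therefore contribute at most $CT^p(1+\log T)$ to the regret. The good pairs contribute at most $CT\chi$, and they contribute nothing if $\Delta_{\min}>\chi$. Since $\chi\le C\omega T^{-p}$, the theorem follows. ∎

### C.3 Proof of Theorem 10

For either choice of $\omega_l$, Theorem 9 applies to all phases $l\ge l_0$, where $l_0$ is a constant. The first $N$ episodes lie in phases $l\le\log_2N$, and the regret of phase $l$ never exceeds $2^l/(1-\gamma)$.

The failure probabilities in Theorem 9 are summable, so almost surely only finitely many phases fail. For a fixed MDP, the indicator in Theorem 9 vanishes for large $l$. Summing $C2^{pl}(\omega_l+l)$ over the phases gives both almost sure bounds.

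For (a), since $p\le1-p$,
$$
\mathbf E\,\mathbf{regret}_{\mathcal M}(N)\le C+C\sum_{l\le\log_2N}(l+1)^22^{(1-p)l}+C\sum_{l\ge0}4^le^{-c(l+1)^2}\le CN^{1-p}(\log N)^2.
$$

For (b), let $l_1$ be the first $l\ge l_0$ with $\omega_l\ge C'\log(2/\delta)$. If the constant $C'$ is large enough, then
$$
\sum_{l\ge l_1}C2^le^{-c\omega_l}\le e^{-c\omega_{l_1}/2}\sum_{l\ge0}C2^le^{-c\omega_l/2}\le\delta.
$$
The phases before $l_1$ contain at most $C(\log(2/\delta))^{1/\iota}$ episodes. If no later phase fails, the later phases contribute at most $CN^{1-p+\iota}$, for every $N$. ∎

### C.4 Proof of Corollary 11

If $q\ge1/2$ and $p+q\ge1$, apply Theorem 10(a) with parameter $\min\{p,1/2\}$.

Conversely, suppose that $(p,q)$ is attainable, and fix a non-degenerate two-action MDP $\mathcal M$. By (5), for each $N$ its regret is at least $N^{1-q-o(1)}$ with probability at least $1/2$. The almost sure upper bound then forces $p\ge1-q$. Also,
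$$
N^{q+o(1)}\ge\mathbf{worst}(N)\ge\mathbf E\,\mathbf{regret}_{\mathcal M}(N)\ge N^{1-q-o(1)},
$$
which forces $q\ge1/2$. ∎

## D Related work

Agarwal et al. (2021) proved global convergence of log-barrier policy gradient with exact gradients. Zhang et al. (2021) treated REINFORCE with a fixed batch size, and we use their estimator, doubling phases and post-processing. Yuan, Gower and Lazaric (2022) obtained $\tilde O(\epsilon^{-6})$ sample complexity within a general analysis of stochastic gradients. For log-barrier bandits, Cesani, Papini and Restelli (2026) obtained gap-dependent complexities of $\tilde O(\epsilon^{-1})$ under a moment assumption on the iterates and $O(\epsilon^{-5})$ without it, using different tunings. The worst-case bound of Theorem 10 is $\tilde O(\sqrt N)$ at $p=1/2$, but its purpose here is to control both kinds of regret along the whole frontier.

The closest lower bounds concern unregularized bandits with a constant step-size. Baudry et al. (2025) located a gap-dependent threshold between logarithmic and polynomial regret for two arms, which already exhibits the conflict in that special case. Lattimore (2026a) showed, for a diffusion approximation with more arms, that the step-size may need to be as small as the squared gap. Lattimore (2026b) proved a discrete-time upper bound under a corresponding condition, and suggested increasing step-sizes as a possible improvement. Theorem 7 holds in discrete time for arbitrary stable schedules, with barriers, batches and restarts, and it constrains the regret on every non-degenerate MDP.

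With exact gradients, Mei et al. (2020) proved that the $1/t$ rate of unregularized soft-max policy gradient is tight, and Lemma 3 is a stochastic, regularized counterpart of their lower bound. Li et al. (2021) proved an exponential lower bound in the problem size, which is a different obstruction from ours. Simchi-Levi, Zheng and Zhu (2023) showed that light regret *tails* force polynomial instance-dependent regret for all bandit algorithms. Our lower bound assumes only a bound on worst-case *expected* regret, and under that assumption UCB faces no such trade-off.

Several of our techniques have precedents. Tracking the expected odds, as in Lemma 3, follows the two-armed analyses of Baudry et al. (2025) and Lattimore (2026a). Lattimore (2026a; 2026b) bounds bandit regret using conservation of the logit sum and a logarithmic lower bound on the logits, and both ideas appear in Appendix C.2. The exponential drift argument there is classical (Hajek 1982). Finally, inequality (12) is modeled on the Laplace transform of the two-dimensional squared Bessel process (Revuz and Yor 1999, Chapter XI).
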